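# A short analysis of long-step primal-dual path-following algorithms for semidefinite programming based on the commutative class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro and Zhang proved that the feasible long-step path-following algorithm for semidefinite programming, with scaling matrices from the commutative class and fixed neighborhood and centering parameters, reduces the duality gap by the factor $2^{-L}$ in $O(\sqrt{\kappa_\infty}\,nL)$ iterations. Here $\kappa_\infty\ge 1$ is a supremum of condition numbers, assumed to be finite. We give a short proof of their theorem, including its explicit step-size bound. The proof expresses the primal and dual directions through a single matrix and completes a square. No condition number arises, so the theorem holds with $\kappa_\infty$ replaced by $1$ and without the finiteness assumption. In particular, the bound for this algorithm with the HRVW/KSH/M direction or its dual counterpart improves from $O(n^{3/2}L)$ to $O(nL)$.

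*Keywords:* Semidefinite programming; Interior-point methods; Long-step path-following; Commutative class

## 1. Introduction

The long-step primal-dual algorithm of Kojima, Mizuno and Yoshise [3] reduces the duality gap of a linear program by the factor $2^{-L}$ in $O(nL)$ iterations. Its extension to semidefinite programming (SDP) depends on how the Newton equation is symmetrized. Common choices lead to the HRVW/KSH/M direction [2,5,8], to its dual counterpart, the KSH/M direction [5,8], and to the Nesterov–Todd (NT) direction [12]. Each corresponds to a scaling matrix $P$ in the symmetrization scheme of Monteiro [8] and Zhang [19]. For the first two directions, Monteiro [8] obtained the bound $O(n^{3/2}L)$.

Monteiro and Zhang [10] treated together all scalings under which the primal and dual iterates commute. Their main result, Theorem 3.1 of [10], gives the bound $O(\sqrt{\kappa_\infty}\,nL)$, where $\kappa_\infty$ depends on the scalings used. It recovers Monteiro's bounds and gives $O(nL)$ for the NT direction, a case obtained independently by Sturm and Zhang [17]. The analysis was carried over to symmetric cones by Schmieta and Alizadeh [16] and Muramatsu [11], and to infeasible starting points by Rangarajan [14]. The same condition number appears in later bounds for other wide neighborhoods, such as those of Li and Terlaky [6] and Sayadi Shahraki et al. [15].

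The proofs of the Monteiro–Zhang theorem known to us follow one plan. They bound the directions $\Delta X$ and $\Delta S$ in two weighted norms, using a spectral decomposition of the operators in the Newton equation. They then pass to the Frobenius norm, at the cost of the factor $\sqrt{\kappa_\infty}$, in order to bound the symmetrized product of $\Delta X$ and $\Delta S$. Finally, they compare the eigenvalues of the product of the new iterates with those of its symmetrization. Positive definiteness of the new iterates follows by continuity. In [10] this plan takes seven lemmas and two propositions.

The purpose of this paper is to give a proof that needs none of these steps. It has two short lemmas. The first writes $\Delta X$ and $\Delta S$ in terms of one matrix $Z$, and reads off a bound on $Z$ from their orthogonality. The second completes a square in each new iterate, which gives positive definiteness and centrality together. The matrix product $\Delta X\Delta S$ is never estimated. As a result, we obtain the step-size bound of [10] with $1$ in place of $\kappa_\infty$. We know of no earlier $O(nL)$ bound for this algorithm that covers the whole commutative class.

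The setting, the change of variables in Section 2, and the routine calculations (4.6) and (4.7) are those of [10]. The fact that commuting matrices have commuting Lyapunov operators is also used in [10,16,18]. Our representation of the direction is related to the idea of moving the two iterates by opposite congruences, which underlies Permenter's geodesic method [13]. The end of the proof of Lemma 4.2 uses the Schur complement criterion much as in the standard proof of concavity of the matrix geometric mean [1].

Section 2 describes the problem and the search directions. Section 3 states the algorithm and the main theorem, which is proved in Section 4. Section 5, which the main proof does not need, applies the same argument to the directions of Kojima, Shindoh and Hara. Section 6 contains some closing remarks.

### 1.1. Notation and terminology

We write $\mathcal S^n$ for the space of real symmetric $n\times n$ matrices and $\mathcal S^n_{++}$ for its positive definite members. The relation $M\succeq N$ (respectively $M\succ N$) means that $M-N$ is symmetric and positive semidefinite (respectively definite). The inner product of two square matrices is $M\bullet N=\operatorname{tr}(M^TN)$.

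If $M\succeq0$ and $N\succ0$, then $MN$ is similar to $N^{1/2}MN^{1/2}\succeq 0$. Its eigenvalues therefore lie between the smallest one, $\lambda_{\min}[MN]$, and the trace. Equivalently,

$$\lambda_{\min}[MN]\,N^{-1}\preceq M\preceq \operatorname{tr}(MN)\,N^{-1}.\tag{1.1}$$

For $N\succ0$, the Lyapunov operator $\mathcal L_N(Z)=NZ+ZN$ is self-adjoint on $\mathcal S^n$. It is invertible because $Z\bullet\mathcal L_N(Z)=2\operatorname{tr}(ZNZ)>0$ for $Z\ne0$.

## 2. The SDP problem and the commutative class

Given $C,A_1,\dots,A_m\in\mathcal S^n$ and $b\in\mathbb R^m$, consider the dual pair

$$\min\{C\bullet X:\ A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},$$

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

Let $\mathcal F^0$ be the set of feasible triples $(X,S,y)$ with $X,S\succ0$. As in [10], we assume that $\mathcal F^0$ is nonempty and that the $A_i$ are linearly independent. The normalized duality gap is $\mu=\mu(X,S)=X\bullet S/n$.

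For a scaling matrix $P\in\mathcal S^n_{++}$, let

$$H_P(M)=\tfrac12\big[PMP^{-1}+(PMP^{-1})^T\big].$$

At a point of $\mathcal F^0$, the search direction $(\Delta X,\Delta S,\Delta y)\in\mathcal S^n\times\mathcal S^n\times\mathbb R^m$ with centering parameter $\sigma\in(0,1)$ solves

$$H_P(\Delta X\,S+X\,\Delta S)=\sigma\mu I-H_P(XS),\tag{2.1}$$

$$A_i\bullet\Delta X=0\quad(i=1,\dots,m),\qquad \sum_{i=1}^m\Delta y_iA_i+\Delta S=0.\tag{2.2}$$

We write $X(\alpha)=X+\alpha\Delta X$, and similarly $S(\alpha)$ and $y(\alpha)$. By (2.2), these satisfy the equality constraints for every $\alpha$, and $\Delta X\bullet\Delta S=0$.

Define the scaled variables

$$\hat X=PXP,\quad \Delta\hat X=P\Delta XP,\quad \hat S=P^{-1}SP^{-1},\quad \Delta\hat S=P^{-1}\Delta SP^{-1}.\tag{2.3}$$

The *commutative class* is

$$\mathcal P(X,S)=\{P\in\mathcal S^n_{++}:\ \hat X\hat S=\hat S\hat X\}.$$

It contains $S^{1/2}$, $X^{-1/2}$, and the matrix $P$ for which $\hat X=\hat S$. These give the HRVW/KSH/M, KSH/M and NT directions, respectively. For $P\in\mathcal P(X,S)$, substituting (2.3) into (2.1) and into the orthogonality relation gives

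$$\hat X\hat S=\hat S\hat X,\qquad \mathcal L_{\hat S}(\Delta\hat X)+\mathcal L_{\hat X}(\Delta\hat S)=2(\sigma\mu I-\hat X\hat S),\qquad \Delta\hat X\bullet\Delta\hat S=0.\tag{2.4}$$

## 3. The algorithm and main results

For $\gamma\in(0,1)$, the wide neighborhood of the central path is

$$\mathcal N(\gamma)=\{(X,S,y)\in\mathcal F^0:\ \lambda_{\min}[XS]\ge\gamma\,\mu(X,S)\}.$$

We study the following algorithm from [10]. In all $O(\cdot)$ bounds, $\gamma$ and $\sigma$ are fixed.

**Algorithm-CC.** The input is $\gamma,\sigma\in(0,1)$, $L>1$ and $(X^0,S^0,y^0)\in\mathcal N(\gamma)$. Write $\mu_k=\mu(X^k,S^k)$. For $k=0,1,\dots$, as long as $\mu_k>2^{-L}\mu_0$:

1. Pick any $P^k\in\mathcal P(X^k,S^k)$ and solve (2.1)–(2.2) at $(X^k,S^k,y^k)$ with $P=P^k$.
2. Find the largest $\alpha_k\in[0,1]$ such that $(X^k(\alpha),S^k(\alpha),y^k(\alpha))\in\mathcal N(\gamma)$ for all $\alpha\in[0,\alpha_k]$.
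3. Take $(X^k(\alpha_k),S^k(\alpha_k),y^k(\alpha_k))$ as the next iterate.

These steps are well defined; see Remark 4.1. Throughout, we put

$$c=1-2\sigma+\sigma^2/\gamma,$$

and note that $c>(1-\sigma)^2>0$.

**Theorem 3.1.** *For every choice of the matrices $P^k\in\mathcal P(X^k,S^k)$, the iterates of Algorithm-CC satisfy*

$$\mu_{k+1}=\big(1-(1-\sigma)\alpha_k\big)\mu_k,\qquad \alpha_k\ge\bar\alpha:=\min\Big(1,\frac{2\sigma(1-\gamma)}{c\,n}\Big).$$

*Hence the algorithm stops after at most $\lceil L\ln2/((1-\sigma)\bar\alpha)\rceil=O(nL)$ iterations.*

The proof is given in Section 4. To compare the statement with that of [10], recall the quantity used there,

$$\kappa_\infty=\sup_k\ \operatorname{cond}\big[(\hat S^k\otimes I+I\otimes\hat S^k)^{-1}(\hat X^k\otimes I+I\otimes\hat X^k)\big],$$

where $\operatorname{cond}$ is the ratio of the largest to the smallest eigenvalue. Since $\kappa_\infty\ge1$, Theorem 3.1 contains the Monteiro–Zhang theorem.

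**Corollary 3.2** (Theorem 3.1 of [10]). *If $\kappa_\infty<\infty$, then in Algorithm-CC we have $\mu_{k+1}=(1-(1-\sigma)\alpha_k)\mu_k$ with*

$$\alpha_k\ge\min\Big(1,\ \frac{2\sigma(1-\gamma)}{1-2\sigma+\sigma^2/\gamma}\,\frac1{\sqrt{\kappa_\infty}\,n}\Big),$$

*and the number of iterations is $O(\sqrt{\kappa_\infty}\,nL)$.*

## 4. Technical results and the proof of Theorem 3.1

In this section $X,S\succ0$, $\Delta X,\Delta S\in\mathcal S^n$, $\mu=\mu(X,S)$ and $\nu=\sigma\mu$. We set

$$R=\nu I-XS,\qquad \delta=(\nu S^{-1}-X)\bullet(\nu X^{-1}-S).$$

The proof rests on writing the direction, for a suitable $Z\in\mathbb R^{n\times n}$, as

$$\begin{aligned}2\Delta X&=(\nu S^{-1}-X)+(ZX+XZ^T),\\ 2\Delta S&=(\nu X^{-1}-S)-(Z^TS+SZ).\end{aligned}\tag{4.1}$$

We measure the size of $Z$ by

$$\eta=\operatorname{tr}(ZXZ^TS)\ge0 .$$

**Lemma 4.1.** *Suppose that $XS=SX$, $\mathcal L_S(\Delta X)+\mathcal L_X(\Delta S)=2R$ and $\Delta X\bullet\Delta S=0$. Then (4.1) holds for some $Z\in\mathcal S^n$ with $\eta\le\delta/2$.*

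**Proof.** Since $\mathcal L_X$ is invertible, the first equation of (4.1) defines a matrix $Z\in\mathcal S^n$. From $XS=SX$ we get $\mathcal L_S\mathcal L_X=\mathcal L_X\mathcal L_S$ and

$$\mathcal L_S(\nu S^{-1}-X)=2R=\mathcal L_X(\nu X^{-1}-S).\tag{4.2}$$

Therefore

$$\mathcal L_X(2\Delta S)=4R-\mathcal L_S(2\Delta X)=2R-\mathcal L_S\mathcal L_X(Z)=\mathcal L_X\big(\nu X^{-1}-S-\mathcal L_S(Z)\big).$$

Cancelling $\mathcal L_X$ gives the second equation of (4.1).

Now take the inner product of the two equations. The left side is zero. By (4.2) and self-adjointness, the cross terms on the right are $2R\bullet Z$ and $-2R\bullet Z$, which cancel. What remains is

$$\delta=\mathcal L_X(Z)\bullet\mathcal L_S(Z)=2\operatorname{tr}(ZXZS)+2\operatorname{tr}(ZXSZ).\tag{4.3}$$

The first trace is $\eta$, and the second is nonnegative because $XS\succ0$. $\square$

The next lemma does not require $X$ and $S$ to commute.

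**Lemma 4.2.** *Suppose that (4.1) holds, that $\alpha\in[0,1]$, and that*

$$\tau:=(1-\alpha)\lambda_{\min}[XS]+\alpha\nu-\alpha^2\eta>0 .$$

*Then $X(\alpha)\succ0$, $S(\alpha)\succ0$ and $\lambda_{\min}[X(\alpha)S(\alpha)]\ge\tau$.*

**Proof.** Let $U=I+\alpha Z$ and $V=I-\alpha Z$. Completing the square in (4.1) gives

$$\begin{aligned}2X(\alpha)&=UXU^T+(1-\alpha)X+\alpha\nu S^{-1}-\alpha^2ZXZ^T,\\ 2S(\alpha)&=V^TSV+(1-\alpha)S+\alpha\nu X^{-1}-\alpha^2Z^TSZ.\end{aligned}$$

By (1.1), we have $X\succeq\lambda_{\min}[XS]S^{-1}$ and $ZXZ^T\preceq\eta S^{-1}$. Likewise $S\succeq\lambda_{\min}[XS]X^{-1}$ and $Z^TSZ\preceq\eta X^{-1}$. Hence

$$2X(\alpha)\succeq UXU^T+\tau S^{-1}\succ0,\qquad 2S(\alpha)\succeq V^TSV+\tau X^{-1}\succ0.\tag{4.4}$$

For $N\succ0$, expanding $\|N^{1/2}u-\sqrt\tau N^{-1/2}v\|^2\ge0$ shows that $u^TNu+\tau v^TN^{-1}v\ge2\sqrt\tau\,u^Tv$. Using this with $N=X$ and with $N=S$, we obtain for all $p,q\in\mathbb R^n$

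$$\begin{aligned}2p^TX(\alpha)p+2q^TS(\alpha)q&\ge\big(p^TUXU^Tp+\tau q^TX^{-1}q\big)+\big(q^TV^TSVq+\tau p^TS^{-1}p\big)\\ &\ge2\sqrt\tau\,p^T(U+V)q=4\sqrt\tau\,p^Tq.\end{aligned}\tag{4.5}$$

The choice $q=\sqrt\tau\,S(\alpha)^{-1}p$ gives $X(\alpha)\succeq\tau S(\alpha)^{-1}$, that is, $\lambda_{\min}[X(\alpha)S(\alpha)]\ge\tau$. $\square$

**Proof of Theorem 3.1.** Fix an iteration and omit the index $k$. The scaling (2.3) changes $X(\alpha)$ and $S(\alpha)$ by congruences and their product by a similarity. It thus preserves positive definiteness, the eigenvalues of the product, and $\mu(\alpha):=\mu(X(\alpha),S(\alpha))$. We may therefore work in the scaled variables and drop the hats. Then (2.4) is the hypothesis of Lemma 4.1.

Taking traces in (2.4) gives $S\bullet\Delta X+X\bullet\Delta S=-(1-\sigma)n\mu$. Since $\Delta X\bullet\Delta S=0$, it follows that

$$\mu(\alpha)=\big(1-(1-\sigma)\alpha\big)\mu.\tag{4.6}$$

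All eigenvalues of $XS$ are at least $\gamma\mu$, so

$$\delta=\nu^2\operatorname{tr}\big[(XS)^{-1}\big]-2n\nu+n\mu\le c\,n\mu.\tag{4.7}$$

By Lemma 4.1, (4.1) holds with $\eta\le cn\mu/2$. For $\alpha\in[0,\bar\alpha]$ we thus have $\alpha\eta\le\sigma(1-\gamma)\mu$, and so

$$\tau\ge(1-\alpha)\gamma\mu+\alpha\sigma\mu-\alpha\sigma(1-\gamma)\mu=\gamma\mu(\alpha)>0.\tag{4.8}$$

Lemma 4.2 now shows that every step $\alpha\in[0,\bar\alpha]$ stays in $\mathcal N(\gamma)$. Hence $\alpha_k\ge\bar\alpha$. Finally, (4.6) gives $\mu_k\le e^{-(1-\sigma)\bar\alpha k}\mu_0$, which yields the iteration bound. $\square$

**Remark 4.1.** For completeness, we check that the algorithm is well defined. Unique solvability of the square system (2.1)–(2.2) is known [18], and also follows from the calculation above. In the scaled variables, a solution of the homogeneous system has $\Delta X=\mathcal L_X(Z)$ and $\Delta S=-\mathcal L_S(Z)$ for some $Z\in\mathcal S^n$. Orthogonality and the second equality in (4.3) force $\operatorname{tr}(ZXSZ)=0$, so $Z=0$. Then $\Delta y=0$ because the $A_i$ are independent.

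The largest step in step 2 exists because the set of $\alpha\in[0,1]$ that give points of $\mathcal N(\gamma)$ is closed. Indeed, on this set (4.6) gives $\det(X(\alpha)S(\alpha))\ge(\gamma\sigma\mu)^n$, so neither matrix can become singular in a limit.

## 5. Other results

Lemma 4.2 also applies to directions that are defined without a scaling matrix. Each direction in the family of Kojima, Shindoh and Hara [5] satisfies (2.2) and

$$(\Delta X+K_1)S+X(\Delta S+K_2)=\sigma\mu I-XS,\qquad K_1\bullet K_2\ge0,\tag{5.1}$$

for some skew-symmetric matrices $K_1$ and $K_2$. The family includes the HRVW/KSH/M direction ($K_2=0$), the KSH/M direction ($K_1=0$) and the NT direction [4]. Monteiro and Tsuchiya [9] proved polynomial convergence of narrow-neighborhood algorithms for the whole family. In the wide neighborhood we obtain the following bound, whose constant is the one given by the linear programming estimate of Mizuno, Todd and Ye [7].

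**Theorem 5.1.** *Suppose that step 1 of Algorithm-CC is replaced by the choice of any direction in $\mathcal S^n\times\mathcal S^n\times\mathbb R^m$ that satisfies (2.2) and (5.1) with $K_1,K_2$ skew-symmetric. Then the conclusions of Theorem 3.1 hold with*

$$\bar\alpha=\min\Big(1,\frac{4\sigma(1-\gamma)}{c\,n}\Big).$$

**Proof.** We use the notation of Section 4 in the unscaled variables. Define $Z\in\mathbb R^{n\times n}$ by the first of the equations

$$\Delta X+K_1=\tfrac12(\nu S^{-1}-X)+XZ^T,\qquad \Delta S+K_2=\tfrac12(\nu X^{-1}-S)-Z^TS.$$

The second then follows from (5.1). Adding each equation to its transpose gives (4.1).

Symmetric and skew-symmetric matrices are orthogonal, and $\Delta X\bullet\Delta S=0$. The inner product of the two equations is therefore

$$K_1\bullet K_2=\tfrac14\delta+\tfrac12\operatorname{tr}(ZR)-\tfrac12\operatorname{tr}(R^TZ^T)-\eta=\tfrac14\delta-\eta.$$

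By (5.1) and (4.7), $\eta\le cn\mu/4$. Taking traces in (5.1) gives (4.6) again. Thus (4.8) holds for all $\alpha$ up to the new value of $\bar\alpha$, and Lemma 4.2 completes the proof as before. $\square$

## 6. Concluding remarks

The factor $\sqrt{\kappa_\infty}$ in [10] comes from measuring the second-order error in a norm tied to the scaling matrix. In Lemma 4.2 the errors $ZXZ^T$ and $Z^TSZ$ are compared with $S^{-1}$ and $X^{-1}$, which are exactly the matrices that the centering term adds to the iterates. No change of norm is then needed.

Commutativity enters the analysis only through Lemma 4.1. Our results concern feasible iterates, and they do not cover the Alizadeh–Haeberly–Overton direction ($P=I$) when $X$ and $S$ fail to commute.
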